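\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Kk}{\mathcal{K}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title[The solvability of a perturbed implicit algorithm]
{On the solvability of a perturbed implicit algorithm for a variational inequality problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $T$ be a nonexpansive self-mapping of a closed convex set $Q$ in a real
Hilbert space, $f$ an $\alpha$-Lipschitzian mapping, and $F$ an
$\eta$-strongly monotone mapping. May and BinAli proved that, if $F$ is
$\kappa$-Lipschitzian and $\alpha<\eta$, the equation
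\[
x=P_{Q}\left(tf(x)+(I-tF)Tx+e\right)
\]
is uniquely solvable for $0<t<2(\eta-\alpha)/\kappa^{2}$. We determine how far
this can be improved in infinite dimension. For $\alpha\leq\eta<\kappa$ the
exact threshold is $t^{\ast}=2(\eta-\alpha)/(\kappa^{2}-\alpha^{2})$. For
$e=0$ and any $t_{1}>t^{\ast}$ with $\alpha t_{1}<1$, the solutions $(t,x)$
with $t^{\ast}<t\leq t_{1}$ can form any Polish space, and the corresponding
values of $t$ any analytic subset of $]t^{\ast},t_{1}]$, even if $Q$ is a ball
and $f,F$ are linear. In the limit case $\alpha=\eta<\kappa$, with $Q$
bounded, the least perturbation $e$ that restores solvability has worst-case
order $t^{2}$. For $\alpha<\eta$, no concave modulus of continuity of $F$
weaker than the Lipschitz one guarantees solvability for small $t$. For
H\"older continuous $F$ and bounded $Q$ we find the exact worst-case order of
the least perturbation, which changes form at the exponent $1/2$.
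\end{abstract}
\maketitle

\section{Introduction}

In all that follows, $Q$ is a nonempty closed convex set in a real Hilbert
space $\Hh$, $P_{Q}$ is the metric projection onto $Q$, and
$T:Q\rightarrow Q$ is nonexpansive with $C:=\Fix(T)\neq\varnothing$. The
mapping $f:Q\rightarrow\Hh$ is $\alpha$-Lipschitzian, and
$F:Q\rightarrow\Hh$ is continuous and satisfies
\[
\langle F(x)-F(y),x-y\rangle\geq\eta\Vert x-y\Vert^{2}\quad(x,y\in Q),
\]
where $\eta>0$ and $0\leq\alpha\leq\eta$. We call $(\Hh,Q,T,f,F)$ the
\emph{data}. When $\alpha<\eta$, the problem
\begin{equation}
\text{find }q\in C\text{ with }\langle F(q)-f(q),x-q\rangle\geq0
\text{ for every }x\in C\tag{VIP}
\end{equation}
has exactly one solution $q^{\ast}$ (see \cite{BrVI}). A classical way to
approach it is to solve
\begin{equation}
x=P_{Q}(S_{t}x+e),\qquad S_{t}:=tf+(I-tF)T,\tag{IE}
\end{equation}
and to let $t\rightarrow0^{+}$. The vector $e$ is a perturbation. Our subject
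is the range of validity of this implicit algorithm. We measure its failure
to be well defined by
\[
m(t):=\inf\{\Vert e\Vert:\text{(IE) has a solution }x\in Q\}.
\]

We begin with the known results. In 1967, Browder \cite{Br67} treated the case
where $F=I$, $e=0$ and $f$ is constant. Moudafi \cite{Mou} in 2000 and Xu
\cite{Xu} in 2004 allowed $f$ to be a contraction. In 2006, Marino and Xu
\cite{MXu} took for $F$ a strongly positive linear operator. In 2010, Tian
\cite{Tia}, relying on a contraction estimate of Yamada \cite{Yam}, passed to
Lipschitzian strongly monotone operators on $Q=\Hh$. In 2011, Ceng, Ansari and
Yao \cite{CAY} added the projection $P_{Q}$.

In 2021, May and BinAli \cite[Theorem 3.1]{MB} considered the perturbed
equation. Assuming that $F$ is $\kappa$-Lipschitzian and $\alpha<\eta$, they
showed that (IE) with $e=e(t)$ has a unique solution $x_{t}$ for
\[
0<t<\delta_{0}^{\ast}:=\frac{2(\eta-\alpha)}{\kappa^{2}},
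\]
and that $x_{t}\rightarrow q^{\ast}$ if $\Vert e(t)\Vert=o(t)$. They also
studied the limit case $\alpha=\eta$, in which $\delta_{0}^{\ast}=0$, but only
for a regularized explicit algorithm.

All these works obtain existence from the contraction principle, and one may
suspect that the restrictions come from the method. Indeed, let $Q$ be bounded
and $e=0$. Then (IE) is solvable for every $t>0$ if $\dim\Hh<\infty$, by
Brouwer's theorem. It is solvable for every $t>0$ if $T=I$, since it is then a
monotone variational inequality \cite{BrVI}. It is also solvable for $t\leq1$
if $F=I$ and $f$ is nonexpansive, the limit case that underlies the
hierarchical problems of Moudafi and Maing\'e \cite{MM}.

We show that in general the restrictions are real.

\begin{enumerate}
\item[(a)] For $\kappa$-Lipschitzian $F$ with $\kappa>\eta$, the number
$\delta_{0}^{\ast}$ can be raised to
$t^{\ast}=2(\eta-\alpha)/(\kappa^{2}-\alpha^{2})$ and no further. In a
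separable space, over an interval $]t^{\ast},t_{1}]$ with $\alpha t_{1}<1$,
the solutions of the unperturbed equation form a Polish space on which $t$ is
a continuous function. We prove that every such space and function occur, with
$f$ and $F$ linear.

\item[(b)] For $\alpha<\eta$, the Lipschitz condition on $F$ cannot be
replaced by any weaker concave modulus of continuity. If $Q$ is bounded and
$F$ is $\gamma$-H\"older, the worst-case order of $m(t)$ as
$t\rightarrow0^{+}$ is
\begin{equation}
\vartheta_{\gamma}(t):=
\begin{cases}
t^{1/(1-\gamma)}, & 0<\gamma<1/2,\\
t^{2}\sqrt{\log(1/t)}, & \gamma=1/2,\\
t^{1+1/(2-2\gamma)}, & 1/2<\gamma<1.
\end{cases}
\label{theta}
\end{equation}
The perturbation, which is merely tolerated in \cite{MB}, thus becomes
necessary. With a suitable perturbation the algorithm still converges.

\item[(c)] For $\alpha=\eta<\kappa$ and bounded $Q$, the worst-case order of
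$m(t)$ is $t^{2}$. On $Q=\Hh$, the unperturbed equation can be unsolvable for
every $t>0$ although $T$ is an orthogonal projection, $F$ is linear, and (VIP)
has a unique solution.
\end{enumerate}

The closest negative results concern a single mapping. Kakutani \cite{Kak}
found a fixed point free continuous self-mapping of the Hilbert ball. Goebel
\cite{Goe} bounded the minimal displacement of Lipschitzian mappings, and Lin
and Sternfeld \cite{LS} showed that it can be positive. H\"older mappings were
studied by Kirk \cite{Kir}, Barroso \cite{Bar}, and Barroso and Ferreira
\cite{BF}. We use the theorem of Lin and Sternfeld and two standard devices of
this literature, rescaling and averaging with the identity. The additional
difficulty here is that $T$ must be nonexpansive, $F$ must be monotone, and
the same data must serve for all $t$. We overcome it by arranging that the
point $(I-tF)Tx$ records the value of $t$, so that one nonexpansive mapping
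can carry a whole family of expanding ones.

Section 2 collects the tools and the notation. Sections 3, 4 and 5 contain the
precise statements and the proofs of (a), (b) and (c), respectively.

\section{Preliminaries}

We use freely two classical facts on a nonexpansive mapping $T:Q\rightarrow Q$
(see \cite{GK}). It has a fixed point if $Q$ is bounded, and $I-T$ is
demiclosed: $x_{n}\rightharpoonup x$ and $x_{n}-Tx_{n}\rightarrow0$ imply
$Tx=x$.

Our first lemma is the extension theorem of Kirszbraun and Valentine
\cite{Val}, followed by a metric projection.

\begin{lemma}
\label{Kirsz}Let $D$ be a nonempty closed convex set in a Hilbert space. Every
nonexpansive mapping from a subset of this space into $D$ extends to a
nonexpansive mapping from the whole space into $D$.
\end{lemma}

From now on, $B$ is the closed unit ball of the real space $\ell^{2}$. The
second lemma is a special case of the theorem of Lin and Sternfeld \cite{LS}.

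\begin{lemma}
\label{LinSt}There is a Lipschitzian mapping $W:B\rightarrow B$ with
$\inf_{u\in B}\Vert Wu-u\Vert>0$.
\end{lemma}

A \emph{Polish space} is a separable, completely metrizable space, possibly
empty. A set of reals is \emph{analytic} if it is a continuous image of a
Polish space. All Borel sets are analytic, but not conversely \cite{Kec}. The
next fact is standard.

\begin{lemma}
\label{Emb}Every Polish space is homeomorphic to a closed subset of $B$.
\end{lemma}

\begin{proof}
Every Polish space is homeomorphic to a closed subset of
$\mathbb{R}^{\mathbb{N}}$ \cite[Theorem 4.17]{Kec}. The mapping
$h(s)=((1-|s-n|)_{+})_{n\in\mathbb{Z}}$ from $\mathbb{R}$ into the unit ball of
$\ell^{2}(\mathbb{Z})$ is continuous and injective, and
$\Vert h(s)-h(s')\Vert\geq1$ when $|s-s'|\geq2$. It is therefore a
homeomorphism onto a closed set. The same is then true of
$(s_{k})_{k\geq1}\mapsto(2^{-k}h(s_{k}))_{k\geq1}$.
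\end{proof}

The last lemma removes the term $f$ when it is a multiple of the identity.

\begin{lemma}
\label{Red}Let $f=\alpha I$, $t\alpha<1$, $\tau:=t/(1-t\alpha)$ and
$\tilde{e}:=e/(1-t\alpha)$. Then (IE) is equivalent to
\[
x=P_{Q}\left(Tx-\tau(F-\alpha I)Tx+\tilde{e}\right).
\]
\end{lemma}

\begin{proof}
If $y$ denotes the argument of $P_{Q}$ above, then
$S_{t}x+e-x=(1-t\alpha)(y-x)$. For $x\in Q$, the relation $x=P_{Q}(x+v)$ means
that $\langle v,q-x\rangle\leq0$ for all $q\in Q$. It is unchanged when $v$ is
multiplied by a positive number.
\end{proof}

Our examples are built on the space
$\Kk:=\ell_{\mathbb{C}}^{2}\oplus\mathbb{C}$, regarded as a real Hilbert
space, so that $\langle ix,x\rangle=0$. For $u\in B$ we write
\[
[u]:=(u,2)\in\Kk,\qquad D:=\{[u]:u\in B\}.
\]
The set $D$ is closed and convex, and its elements are real vectors of norm at
most $\sqrt{5}<3$. For $\kappa>\eta$ we put $b:=\sqrt{\kappa^{2}-\eta^{2}}$.
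The operator $(\eta-ib)I$ on $\Kk$ is $\eta$-strongly monotone and
$\kappa$-Lipschitzian.

\section{The solutions of the equation (IE) beyond the threshold}

In this section $F$ is $\kappa$-Lipschitzian with $\kappa>\eta$, and
\[
t^{\ast}:=\frac{2(\eta-\alpha)}{\kappa^{2}-\alpha^{2}}.
\]
Since $2\alpha\eta<\alpha^{2}+\kappa^{2}$, we have $\alpha t^{\ast}<1$. We fix
any $t_{1}>t^{\ast}$ with $\alpha t_{1}<1$ and set
\[
\Sigma:=\{(t,x)\in\,]t^{\ast},t_{1}]\times Q:x=P_{Q}(S_{t}x)\}.
\]
The first part of the following theorem is elementary. The second shows that
it cannot be improved.

\begin{theorem}
\label{The1}Let $\alpha\leq\eta<\kappa$.

\begin{enumerate}
\item[(i)] For $0<t<t^{\ast}$ and every $e$, the equation (IE) has a unique
solution. If $Q$ is bounded, it has a solution for $t=t^{\ast}$. If $\Hh$ is
separable, $\Sigma$ is a Polish space.

\item[(ii)] Let $X$ be a Polish space and let
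$\pi:X\rightarrow\,]t^{\ast},t_{1}]$ be continuous. Take $\Hh=\Kk$,
$f=\alpha I$, $F=(\eta-ib)I$, and for $Q$ any closed convex set containing the
unit ball. Then there exist a nonexpansive mapping $T:Q\rightarrow Q$ with
exactly one fixed point and a homeomorphism of $X$ onto $\Sigma$ of the form
$\xi\mapsto(\pi(\xi),x(\xi))$.
\end{enumerate}

\noindent Consequently, for data in separable spaces, the possible sets of
parameters $t\in\,]t^{\ast},t_{1}]$ at which (IE) with $e=0$ is solvable are
exactly the analytic subsets of $]t^{\ast},t_{1}]$, the empty set included.
\end{theorem}

With these $f$ and $F$, the equation becomes a nonlinear eigenvalue problem
$x=\lambda Tx$, whose solutions are prescribed by the next lemma. For
$\lambda\in\mathbb{C}$ let
\[
g(\lambda):=1-\frac{1}{\max\{1,|\lambda|\}},\qquad
\rho(\lambda):=\frac{g(\lambda)^{2}}{16}.
\]
The function $g$ is $1$-Lipschitzian with values in $[0,1[$.

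\begin{lemma}
\label{Key}For every closed set $Z\subset\mathbb{C}\times B$ there is a
nonexpansive mapping $T_{Z}:\Kk\rightarrow D$ with $\Fix(T_{Z})=\{[0]\}$ such
that, for $|\lambda|>1$, the solutions of $x=\lambda T_{Z}x$ are exactly the
points
\begin{equation}
x=\lambda\left[\frac{\rho(\lambda)}{|\lambda|}\,w\right]
\quad\text{with }(\lambda,w)\in Z.\label{sol}
\end{equation}
\end{lemma}

\begin{proof}
We use the distance to $Z$ as a cut-off, a classical way of prescribing a
fixed point set (compare \cite{Rob}). With $W$ from Lemma \ref{LinSt} and
$\dist(\cdot,\varnothing)=+\infty$, put
\[
V(\lambda,w):=c\min\{1,\dist((\lambda,w),Z)\}\,(Ww-w).
\]
We take $c\in\,]0,1/2]$ so small that $V$ is $1$-Lipschitzian in each
variable. Then $\Vert V\Vert\leq1$, $V$ vanishes exactly on $Z$, and
$w+\theta V(\lambda,w)\in B$ for $0\leq\theta\leq1$. Hence
\[
\Psi(\lambda,w):=(1-g(\lambda))\Big(w+\frac{g(\lambda)}{2}V(\lambda,w)\Big)
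\]
takes its values in $B$. It is $2$-Lipschitzian in $\lambda$, and its
Lipschitz constant in $w$ is at most $(1-g)(1+g/2)\leq1-g/2$, where
$g=g(\lambda)$. For $y\in\ell^{2}$ define
\[
\Theta(\lambda,y):=\rho(\lambda)\,
\Psi\big(\lambda,P_{B}(y/\rho(\lambda))\big)\ \text{ if }|\lambda|>1,
\qquad\Theta(\lambda,y):=0\ \text{ if }|\lambda|\leq1.
\]
We claim that, with $h:=|\lambda-\lambda'|$,
\begin{equation}
\Vert\Theta(\lambda,y)-\Theta(\lambda',y')\Vert\leq
\max\{\Vert y-y'\Vert,h\}.\label{max}
\end{equation}
Denote by $g,\rho$ and $g',\rho'$ the values at $\lambda$ and $\lambda'$. We
may assume that $g\geq g'$ and $g>0$. First,
\[
\Vert\Theta(\lambda,y)-\Theta(\lambda,y')\Vert\leq
\Big(1-\frac{g}{2}\Big)\Vert y-y'\Vert.
\]
Next, let $w=P_{B}(y'/\rho)$ and $w'=P_{B}(y'/\rho')$, with $w'=0$ if
$\rho'=0$. The points $\rho w$ and $\rho'w'$ are the projections of $y'$ onto
$\rho B$ and $\rho'B$. Thus $\Vert\rho w-\rho'w'\Vert\leq\rho-\rho'$, and so
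$\rho\Vert w-w'\Vert\leq2(\rho-\rho')$. Since $\rho-\rho'\leq gh/8$ and
$\rho\leq g/16$, we obtain
\begin{align*}
\Vert\Theta(\lambda,y')-\Theta(\lambda',y')\Vert
&\leq\rho\Vert\Psi(\lambda,w)-\Psi(\lambda',w')\Vert+(\rho-\rho')\\
&\leq3(\rho-\rho')+2\rho h\leq\frac{g}{2}\,h.
\end{align*}
Adding the two estimates gives (\ref{max}).

Now let $u,u'\in B$. The number
$\nu:=2(|\lambda||\lambda'|-\operatorname{Re}\lambda\overline{\lambda'})$ lies
in $[0,h^{2}]$, and therefore
\begin{align*}
\Vert\lambda[u]-\lambda'[u']\Vert^{2}
&=\big\Vert|\lambda|u-|\lambda'|u'\big\Vert^{2}+\nu\langle u,u'\rangle+4h^{2}\\
&\geq\big\Vert|\lambda|u-|\lambda'|u'\big\Vert^{2}+h^{2}.
\end{align*}
Together with (\ref{max}), this shows that
\[
T_{Z}(\lambda[u]):=[\Theta(\lambda,|\lambda|u)]\qquad
(\lambda\in\mathbb{C},\ u\in B)
\]
is a well defined nonexpansive mapping with values in $D$. We extend it to
$\Kk$ by Lemma \ref{Kirsz}.

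Since the range of $T_{Z}$ lies in $D$, we have $x=\lambda T_{Z}x$ if and only
if $x=\lambda[u]$ for some $u\in B$ with $u=\Theta(\lambda,|\lambda|u)$. For
$\lambda=1$ this gives $x=[0]$. For $|\lambda|>1$ we have $1-g=1/|\lambda|$,
and the condition on $u$ reads
\[
\frac{|\lambda|u}{\rho}=w+\frac{g}{2}V(\lambda,w),\qquad
w:=P_{B}\Big(\frac{|\lambda|u}{\rho}\Big).
\]
The right-hand side of the first equality belongs to $B$. So the condition
holds if and only if $|\lambda|u/\rho=w$ and $V(\lambda,w)=0$, which is
(\ref{sol}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{The1}]
(i) Expanding the square, as in \cite{Yam} and \cite[Lemma 3.2]{MB}, one finds
that $S_{t}$ is Lipschitzian with constant
\begin{equation}
k(t):=t\alpha+\sqrt{1-2t\eta+t^{2}\kappa^{2}}.\label{kt}
\end{equation}
The identity
\begin{equation}
1-2t\eta+t^{2}\kappa^{2}-(1-t\alpha)^{2}
=(\kappa^{2}-\alpha^{2})\,t\,(t-t^{\ast})\label{id}
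\end{equation}
shows that $k(t)<1$ for $0<t<t^{\ast}$ and that $k(t^{\ast})=1$. Hence
$x\mapsto P_{Q}(S_{t}x+e)$ is a contraction in the first case and is
nonexpansive in the second. Finally, $\Sigma$ is closed in
$]t^{\ast},t_{1}]\times Q$, which is Polish when $\Hh$ is separable.

(ii) For $0\leq t\leq t_{1}$ put
\[
\lambda(t):=\frac{1-t\eta+itb}{1-t\alpha}.
\]
This function is injective, because its imaginary part is strictly increasing.
By (\ref{id}), $|\lambda(t)|>1$ for $t>t^{\ast}$. Let $\iota:X\rightarrow B$
be a homeomorphism onto a closed set (Lemma \ref{Emb}). The set
\[
Z:=\{(\lambda(\pi(\xi)),\iota(\xi)):\xi\in X\}
\]
is closed, being the graph of a continuous function on $\iota(X)$.

Let $R:=3\max_{[0,t_{1}]}|\lambda|\geq3$ and $Tx:=T_{Z}(Rx)/R$. The points
$Tx$ and $\lambda(t)Tx$ lie in the unit ball, hence in $Q$. By Lemma
\ref{Red}, the equation (IE) with $e=0$ is therefore equivalent to
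$Rx=\lambda(t)T_{Z}(Rx)$. By Lemma \ref{Key}, $\Sigma$ consists of the pairs
$(\pi(\xi),x(\xi))$, where
\[
x(\xi):=\frac{\lambda}{R}\left[\frac{\rho(\lambda)}{|\lambda|}\,\iota(\xi)\right],
\qquad\lambda=\lambda(\pi(\xi)).
\]
This pair depends continuously on $\xi$. Since $\rho(\lambda)>0$, the same
formula expresses $\iota(\xi)$ as a continuous function of the pair. This
proves (ii). The last assertion follows from (i), (ii) and the definition of
an analytic set.
\end{proof}

\begin{remark}
\upshape Existence and uniqueness together do not restore any continuity.
Take for $X$ the topological sum of the irrationals of $]t^{\ast},t_{1}]$ and
of its rationals with the discrete topology, and for $\pi$ the obvious
bijection. Then the unperturbed equation has exactly one solution $x_{t}$ for
each $t\in\,]t^{\ast},t_{1}]$, and $t\mapsto x_{t}$ is discontinuous at every
point of this interval. The appearance of analytic sets has a linear
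counterpart in Kaufman's work on point spectra in Banach spaces \cite{Kau}.
\end{remark}

\section{The equation (IE) with a non-Lipschitzian operator}

In this section $\mu:=\eta-\alpha$ is positive. By a \emph{modulus} we mean a
continuous, concave, nondecreasing function
$\omega:[0,+\infty[\,\rightarrow[0,+\infty[$ that vanishes exactly at $0$. The
function $\vartheta_{\gamma}$ is defined in (\ref{theta}).

\begin{theorem}
\label{The2}Let $0\leq\alpha<\eta$ and $0<\gamma<1$.

\begin{enumerate}
\item[(i)] Let $\omega$ be a modulus with $\omega(r)/r\rightarrow+\infty$ as
$r\rightarrow0^{+}$. There are data, with $Q$ a ball, $f=\alpha I$ and
$\Vert F(x)-F(y)\Vert\leq M\omega(\Vert x-y\Vert)$ for some constant $M$, such
that $m(t)>0$ for all small $t>0$.

\item[(ii)] There are data, with $Q$ a ball, $f=\alpha I$ and $F$
$\gamma$-H\"older, and a constant $c>0$ such that
$m(t)\geq c\,\vartheta_{\gamma}(t)$ for all small $t>0$.

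\item[(iii)] For all data with $Q$ bounded and $F$ $\gamma$-H\"older,
$m(t)=O(\vartheta_{\gamma}(t))$ as $t\rightarrow0^{+}$. In particular, (IE)
has solutions $x_{t}$ for suitable perturbations with
$\Vert e(t)\Vert=o(t)$. Every such family $(x_{t})$ converges strongly to
$q^{\ast}$.
\end{enumerate}
\end{theorem}

We need four lemmas. The first three lead to the examples and the fourth to
the upper bound. The first is a quantitative version of Lemma \ref{Key} along
the tangent to the unit circle at $\lambda=1$. It will serve again in
Section 5.

\begin{lemma}
\label{Block}There exist a nonexpansive mapping $T_{0}:\Kk\rightarrow D$ and a
constant $c_{0}\in\,]0,1[$ such that
\[
\Vert x-(1+is)T_{0}x\Vert\geq c_{0}s^{2}\qquad(x\in\Kk,\ 0\leq s\leq1).
\]
\end{lemma}

\begin{proof}
Choose $c\in\,]0,1/2]$ such that $V:=c(W-I)$ is nonexpansive on $B$. Then
$\Vert V\Vert\leq1$, and $c_{0}:=\frac{1}{20}\inf_{B}\Vert V\Vert$ is positive
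by Lemma \ref{LinSt}. Put
\[
\Phi_{s}u:=u+\frac{s^{2}}{20}Vu\in B.
\]
Let $0\leq s'\leq s\leq1$ and $u,u'\in B$. Set $h=s-s'$, $r=\Vert u-u'\Vert$
and $\delta=(\Vert su-s'u'\Vert^{2}+4h^{2})^{1/2}$. Then
\[
\Vert(1+is)[u]-(1+is')[u']\Vert^{2}=r^{2}+\delta^{2}.
\]
We have $2h\leq\delta$ and $sr\leq\Vert su-s'u'\Vert+h\leq2\delta$. Hence
\[
\Vert\Phi_{s}u-\Phi_{s'}u'\Vert\leq r+\frac{s^{2}r+2sh}{20}\leq
r+\frac{3s\delta}{20},
\]
and the square of the last quantity is at most
$r^{2}+(\frac{12}{20}+\frac{9}{400})\delta^{2}\leq r^{2}+\delta^{2}$. By Lemma
\ref{Kirsz}, there is a nonexpansive $T_{0}:\Kk\rightarrow D$ with
$T_{0}((1+is)[u])=[\Phi_{s}u]$ for all $s\in[0,1]$ and $u\in B$. Given
$x\in\Kk$, write $T_{0}x=[u]$. Then
\[
c_{0}s^{2}\leq\Vert u-\Phi_{s}u\Vert
=\Vert T_{0}x-T_{0}((1+is)T_{0}x)\Vert\leq\Vert x-(1+is)T_{0}x\Vert.\qedhere
\]
\end{proof}

\begin{lemma}
\label{Cut}There is a bounded, Lipschitzian and monotone mapping
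$G:\Kk\rightarrow\Kk$ such that $G(x)=-ix$ for $\Vert x\Vert\leq3$.
\end{lemma}

\begin{proof}
By rescaling, it suffices to obtain the radius $1$ in place of $3$. Let
$\chi(r)=\min\{1,(3-r)_{+}\}$ and $\varphi(r)=3\min\{2,(r-1)_{+}\}$. Define
$G(0)=0$ and
\[
G(x):=-i\chi(r)x+\varphi(r)\frac{x}{r},\qquad r=\Vert x\Vert>0.
\]
This mapping is bounded and continuous. Off the spheres $r=1,2,3$, it is of
class $C^{1}$ with bounded derivative. A line meets these spheres in finitely
many points. So $G$ is Lipschitzian, and it remains to check that
$\langle G'(x)v,v\rangle\geq0$ off the spheres. This is clear for $r<1$. For
$r>1$, write $v=ax/r+w$ with $a\in\mathbb{R}$ and $\langle w,x\rangle=0$. Then
\[
\langle G'(x)v,v\rangle=-\chi'(r)a\langle ix,w\rangle+\varphi'(r)a^{2}
+\frac{\varphi(r)}{r}\Vert w\Vert^{2}.
\]
The last two terms are nonnegative, and the first vanishes unless $2<r<3$. In
that range the sum is at least
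$-3|a|\Vert w\Vert+3a^{2}+\frac{3}{2}\Vert w\Vert^{2}\geq0$.
\end{proof}

\begin{lemma}
\label{Sum}Let $\omega$ be a modulus and $0<\theta<1$. Let $(r_{j})_{j\geq1}$
and $(\omega_{j})_{j\geq1}$ be positive sequences with
\[
r_{1}\leq\tfrac{1}{2},\qquad r_{j+1}\leq\tfrac{1}{2}r_{j},\qquad
\omega_{j+1}\leq\theta\omega_{j},\qquad\omega_{j}\leq\omega(r_{j}).
\]
There are data, with $Q$ a ball, $f=\alpha I$ and
$\Vert F(x)-F(y)\Vert\leq M\omega(\Vert x-y\Vert)$ on $Q$, such that for all
small $t>0$
\begin{equation}
m(t)^{2}\geq\frac{1}{4}\sum_{j:\,s_{j}\leq1}r_{j}^{2}
\left(c_{0}s_{j}^{2}-3\tau\mu\right)_{+}^{2},\qquad
\tau:=\frac{t}{1-t\alpha},\quad s_{j}:=\frac{\tau\omega_{j}}{r_{j}}.
\label{low}
\end{equation}
\end{lemma}

\begin{proof}
Let $\Hh$ be the Hilbert sum of a sequence of copies of $\Kk$. For
$x=(x_{j})\in\Hh$ put
\[
Tx:=\big(r_{j}T_{0}(x_{j}/r_{j})\big)_{j},\qquad
Ax:=\big(\omega_{j}G(x_{j}/r_{j})\big)_{j},\qquad F:=\eta I+A.
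\]
The mapping $T$ is nonexpansive, $A$ is monotone, and both have bounded range.
Let $Q$ be a closed ball containing all the points $Tx-\tau(\mu I+A)Tx+v$ with
$x\in\Hh$, $0\leq\tau\leq1$ and $\Vert v\Vert\leq1$. In particular
$T(Q)\subset Q$.

Let $\Lambda$ bound both $2\sup\Vert G\Vert$ and the Lipschitz constant of
$G$, and let $r=\Vert x-y\Vert>0$. If $r_{j}\geq r$, then
$\omega_{j}/r_{j}\leq\omega(r)/r$ by concavity. If $r_{j}<r$, then
$\omega_{j}\leq\omega(r)$. Therefore
\begin{align*}
\Vert Ax-Ay\Vert^{2}
&\leq\Lambda^{2}\frac{\omega(r)^{2}}{r^{2}}
\sum_{r_{j}\geq r}\Vert x_{j}-y_{j}\Vert^{2}
+\Lambda^{2}\sum_{r_{j}<r}\omega_{j}^{2}\\
&\leq\Lambda^{2}\Big(1+\frac{1}{1-\theta^{2}}\Big)\omega(r)^{2}.
\end{align*}
As $r/\omega(r)$ is bounded for $0<r\leq\diam Q$, the mapping $F$ has the
required modulus on $Q$.

Assume that $t\alpha\leq1/2$ and $\tau\leq1$, and let $x$ solve (IE). With the
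notation of Lemma \ref{Red}, $\Vert e\Vert\geq\Vert\tilde{e}\Vert/2$. We have
to show that $\Vert\tilde{e}\Vert^{2}$ is at least the sum in (\ref{low}).
This sum is less than $1$, so we may assume that $\Vert\tilde{e}\Vert\leq1$.
Lemma \ref{Red} and the choice of $Q$ then give
$x=Tx-\tau(\mu I+A)Tx+\tilde{e}$. Put $y_{j}=x_{j}/r_{j}$. Since
$\Vert T_{0}y_{j}\Vert\leq3$, we have $G(T_{0}y_{j})=-iT_{0}y_{j}$, and the
$j$th component of the equation reads
\[
\tilde{e}_{j}/r_{j}=y_{j}-(1+is_{j})T_{0}y_{j}+\tau\mu T_{0}y_{j}.
\]
If $s_{j}\leq1$, Lemma \ref{Block} yields
$\Vert\tilde{e}_{j}\Vert\geq r_{j}(c_{0}s_{j}^{2}-3\tau\mu)$. Summing over $j$
proves (\ref{low}).
\end{proof}

For the upper bound we follow the idea of Goebel \cite{Goe}, which is to
compensate for the expansion of a mapping by a linear term. Here the expansion
depends on the scale, so the linear term takes different values on different
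subspaces. These are selected by a Galerkin argument of the kind used for
monotone operators.

\begin{lemma}
\label{Gal}Let $r_{0}>0$ and $r_{j}=2^{-j}r_{0}$, and let
$U:\Hh\rightarrow\Hh$ be continuous with $\sup\Vert U\Vert\leq r_{0}$. Let
$N\geq1$, $0\leq\sigma_{0}\leq\dots\leq\sigma_{N-1}$ and $\Omega\geq0$. Assume
that
\begin{align*}
\Vert Ux-Uy\Vert&\leq(1+\sigma_{j})\Vert x-y\Vert
&&\text{if }\Vert x-y\Vert\geq r_{j+1},\quad0\leq j<N,\\
\Vert Ux-Uy\Vert&\leq\Omega&&\text{if }\Vert x-y\Vert\leq2r_{N}.
\end{align*}
Then $\inf_{x}\Vert x-Ux\Vert^{2}\leq\Omega^{2}+\sum_{j<N}\sigma_{j}^{2}r_{j}^{2}$.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$, and put $d_{0}=\sigma_{0}+\epsilon$ and
$d_{j}=\sigma_{j}-\sigma_{j-1}$ for $0<j<N$. We construct finite-dimensional
subspaces $\{0\}=E_{0}\subset E_{1}\subset\dots\subset E_{N}$. Once
$E_{0},\dots,E_{j}$ are known, with $j<N$, let
\[
L_{j}:=\sum_{l\leq j}d_{l}(I-P_{E_{l}}),\qquad\Gamma_{j}:=I-U+L_{j}.
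\]
We choose $E_{j+1}\supset E_{j}$ so that, for $\Vert x\Vert\leq r_{0}$,
\begin{equation}
\langle\Gamma_{j}x,x-y\rangle\leq0\text{ for all }y\in E_{j+1}
\quad\Longrightarrow\quad\dist(x,E_{j+1})\leq r_{j+1}.\label{imp}
\end{equation}
Suppose that this is impossible. Then we can pick successively points $x_{n}$,
with $\Vert x_{n}\Vert\leq r_{0}$, that violate (\ref{imp}) for the span of
$E_{j},x_{1},\dots,x_{n-1}$. Thus
\[
\Vert x_{n}-x_{k}\Vert>r_{j+1}\quad\text{and}\quad
\langle\Gamma_{j}x_{n},x_{n}-x_{k}\rangle\leq0\qquad(k<n).
\]
Passing to a subsequence, we may assume that $x_{n}\rightharpoonup\bar{x}$,
$\Gamma_{j}x_{n}\rightharpoonup\bar{v}$ and
$\langle\Gamma_{j}x_{n},x_{n}\rangle\rightarrow\zeta$. The second inequality
gives $\zeta\leq\langle\bar{v},\bar{x}\rangle$, whence
\[
\lim_{k}\lim_{n}\langle\Gamma_{j}x_{n}-\Gamma_{j}x_{k},x_{n}-x_{k}\rangle
=2\zeta-2\langle\bar{v},\bar{x}\rangle\leq0.
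\]
On the other hand, $L_{j}-(\sigma_{j}+\epsilon)I$ has finite rank, so it maps
$(x_{n})$ to a strongly convergent sequence. By the first assumption on $U$,
the same double limit is therefore at least $\epsilon r_{j+1}^{2}$. This
contradiction shows that $E_{j+1}$ exists.

Let $\mathcal{N}$ be a finite $r_{N}$-net of
$\{y\in E_{N}:\Vert y\Vert\leq r_{0}\}$, and let $E$ be the span of $E_{N}$
and $U(\mathcal{N})$. The operator $L:=L_{N-1}$ is self-adjoint and
nonnegative, and it leaves $E$ invariant. Brouwer's theorem, applied to
$(I+L)^{-1}P_{E}U$, provides $x\in E$ with $\Vert x\Vert\leq r_{0}$ and
$x+Lx=P_{E}Ux$. Thus $\Gamma_{N-1}x$ is orthogonal to $E$. For $j<N$ and
$y\in E_{j+1}$ it follows that
\[
\langle\Gamma_{j}x,x-y\rangle=-\sum_{j<l<N}d_{l}\dist(x,E_{l})^{2}\leq0.
\]
By (\ref{imp}), $\dist(x,E_{j})\leq r_{j}$ for $0\leq j\leq N$.

The operator $L$ equals $(\sigma_{j}+\epsilon)I$ on
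$E_{j+1}\cap E_{j}^{\perp}$ for $j<N-1$, and $(\sigma_{N-1}+\epsilon)I$ on
$E_{N-1}^{\perp}$. Hence
$\Vert Lx\Vert^{2}\leq\sum_{j<N}(\sigma_{j}+\epsilon)^{2}r_{j}^{2}$. Moreover,
$x$ is within $2r_{N}$ of a point of $\mathcal{N}$, so
$\dist(Ux,E)\leq\Omega$. Since
\[
\Vert x-Ux\Vert^{2}=\Vert Lx\Vert^{2}+\dist(Ux,E)^{2}
\]
and $\epsilon$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{The2}]
(i) Choose $r_{j}>0$ with $r_{1}\leq1/2$, $r_{j+1}\leq r_{j}/4$ and
$\omega(r_{j})\geq2^{j}r_{j}$. Apply Lemma \ref{Sum} with
$\omega_{j}=2^{j}r_{j}$ and $\theta=1/2$, so that $s_{j}=2^{j}\tau$. For small
$t$, some $s_{j}$ lies in $]1/2,1]$, and $3\tau\mu<c_{0}/4$. The corresponding
term of (\ref{low}) is positive.

Before turning to (ii) and (iii), put $a:=t^{1/(1-\gamma)}$. For any fixed
$c_{1},c_{2}>0$ we have, as $t\rightarrow0^{+}$,
\begin{equation}
t^{4}\sum_{\substack{r\in2^{\mathbb{Z}}\\c_{1}a\leq r\leq c_{2}\sqrt{a}}}
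r^{4\gamma-2}\asymp\vartheta_{\gamma}(t)^{2},\label{geo}
\end{equation}
which means that the ratio of the two sides stays between positive constants.
Indeed, the sum is geometric. The left-hand side has order
$t^{4}a^{4\gamma-2}=a^{2}$ if $\gamma<1/2$, order $t^{4}\log(1/t)$ if
$\gamma=1/2$, and order $t^{4}a^{2\gamma-1}=t^{2}a$ if $\gamma>1/2$. In all
three cases $a=O(\vartheta_{\gamma}(t))$ and $\vartheta_{\gamma}(t)=o(t)$.

(ii) Apply Lemma \ref{Sum} with $\omega(r)=r^{\gamma}$, $r_{j}=2^{-j}$,
$\omega_{j}=r_{j}^{\gamma}$ and $\theta=2^{-\gamma}$. Then
$s_{j}=\tau r_{j}^{\gamma-1}$, and $t\leq\tau\leq2t$ for small $t$. If
\[
2^{1/(1-\gamma)}a\leq r_{j}\leq
\Big(\frac{c_{0}}{6\mu}\Big)^{1/(2-2\gamma)}\sqrt{a},
\]
then $s_{j}\leq1$ and $c_{0}s_{j}^{2}\geq6\tau\mu$. The $j$th term of the sum
in (\ref{low}) is then at least $\frac{1}{4}c_{0}^{2}t^{4}r_{j}^{4\gamma-2}$,
and (\ref{geo}) gives the result.

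(iii) The mapping $A=F-\eta I$ is monotone. Since $Q$ is bounded,
$\Vert Az-Az'\Vert\leq M\Vert z-z'\Vert^{\gamma}$ on $Q$ for some $M>0$. Let
$t\eta\leq1/2$ and $U:=S_{t}P_{Q}$. For every $y\in\Hh$, the point $x=P_{Q}y$
solves (IE) with $e=y-Uy$. Hence $m(t)\leq\inf_{y}\Vert y-Uy\Vert$. Writing
$I-tF=(1-t\eta)I-tA$, we obtain for $r=\Vert y-y'\Vert>0$
\begin{align*}
\Vert Uy-Uy'\Vert&\leq t\alpha r+\sqrt{(1-t\eta)^{2}r^{2}+t^{2}M^{2}r^{2\gamma}}\\
&\leq\min\left\{r+tMr^{\gamma},\ (1-t\mu+t^{2}M^{2}r^{2\gamma-2})\,r\right\}.
\end{align*}
Let $r_{0}$ be a power of $2$, independent of $t$, that bounds
$\Vert U\Vert$. Let $N$ be the first index with $r_{N}=2^{-N}r_{0}\leq a$. For
small $t$ we have $N\geq1$ and $r_{N}>a/2$. Since $ta^{\gamma}=a$, Lemma
\ref{Gal} applies with
\[
\sigma_{j}=\big(t^{2}M^{2}r_{j+1}^{2\gamma-2}-t\mu\big)_{+},\qquad
\Omega=2(1+M)a.
\]
Here $\sigma_{j}r_{j}\leq2M^{2}t^{2}r_{j+1}^{2\gamma-1}$, and $\sigma_{j}=0$
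unless $r_{j+1}\leq(M^{2}/\mu)^{1/(2-2\gamma)}\sqrt{a}$. Thus (\ref{geo})
yields $m(t)=O(\vartheta_{\gamma}(t))=o(t)$.

The convergence follows by the usual argument, as in \cite{MB}. Let $x_{t}$
solve (IE) with $\Vert e(t)\Vert=o(t)$, and put $z_{t}=Tx_{t}$. Since $f$ and
$F$ are bounded,
\[
\Vert x_{t}-z_{t}\Vert\leq\Vert S_{t}x_{t}+e(t)-z_{t}\Vert=O(t).
\]
Using this and $\Vert z_{t}-q^{\ast}\Vert\leq\Vert x_{t}-q^{\ast}\Vert$, we get
\begin{align*}
\Vert x_{t}-q^{\ast}\Vert^{2}
&\leq\Vert z_{t}-q^{\ast}+t(f(x_{t})-F(z_{t}))+e(t)\Vert^{2}\\
&\leq\Vert x_{t}-q^{\ast}\Vert^{2}
-2t\langle F(z_{t})-f(z_{t}),z_{t}-q^{\ast}\rangle+o(t).
\end{align*}
As $F-f$ is $\mu$-strongly monotone, this implies
\[
\mu\Vert z_{t}-q^{\ast}\Vert^{2}\leq
-\langle F(q^{\ast})-f(q^{\ast}),z_{t}-q^{\ast}\rangle+o(1).
\]
By demiclosedness, the weak cluster points of $(z_{t})$ as
$t\rightarrow0^{+}$ lie in $C$. By (VIP), the upper limit of the right-hand
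side is therefore nonpositive. Hence $z_{t}\rightarrow q^{\ast}$, and so
$x_{t}\rightarrow q^{\ast}$.
\end{proof}

\section{The equation (IE) in the limit case $\alpha=\eta$}

We return to $\kappa$-Lipschitzian operators $F$ and assume that
$\alpha=\eta<\kappa$. Then $t^{\ast}=0$, so Theorem \ref{The1} shows that the
unperturbed equation may have no solution for any small $t>0$. We now find, up
to an absolute constant, the perturbation that is needed in the worst case.
Recall that $b^{2}=\kappa^{2}-\eta^{2}$, and that $T_{0}$ and $c_{0}$ in Lemma
\ref{Block} do not depend on any parameter.

\begin{theorem}
\label{The3}Let $\alpha=\eta<\kappa$.

\begin{enumerate}
\item[(i)] For all data with $Q$ bounded and $F$ $\kappa$-Lipschitzian,
\[
m(t)\leq\frac{\diam Q}{2}\,\frac{b^{2}t^{2}}{1-t\eta}\qquad(0<t<1/\eta).
\]

\item[(ii)] If $Q=\{x\in\Kk:\Vert x\Vert\leq5\}$, $T=T_{0}$, $f=\eta I$ and
$F=(\eta-ib)I$, then
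\[
m(t)\geq c_{0}\,\frac{b^{2}t^{2}}{1-t\eta}\qquad(0<t\leq1/(\eta+b)).
\]

\item[(iii)] Let $Q=\Kk$ and $F=(\eta-ib)I$, and let $T$ be the orthogonal
projection onto the subspace of real vectors. There is a bounded
$\eta$-Lipschitzian mapping $f$ such that (VIP) has exactly one solution,
while (IE) with $e=0$ has no solution for any $t>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We use Goebel's argument \cite{Goe}. The constant (\ref{kt}) is now
$k=t\eta+\sqrt{(1-t\eta)^{2}+t^{2}b^{2}}$, so that
\[
0<k-1\leq\frac{b^{2}t^{2}}{2(1-t\eta)}.
\]
Fix $x_{0}\in Q$ and $k'>k$. By the contraction principle, there is $x\in Q$
with
\[
x=P_{Q}\Big(S_{t}x_{0}+\frac{1}{k'}(S_{t}x-S_{t}x_{0})\Big).
\]
This is (IE) with $e=-(1-1/k')(S_{t}x-S_{t}x_{0})$. Hence
$m(t)\leq(1-1/k')\,k\diam Q$, and we let $k'$ decrease to $k$.

(ii) The number $s:=tb/(1-t\eta)$ is at most $1$. By Lemma \ref{Red}, (IE) is
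equivalent to
\[
x=P_{Q}\big((1+is)T_{0}x+\tilde{e}\big),\qquad\tilde{e}=\frac{e}{1-t\eta}.
\]
If $\Vert\tilde{e}\Vert\leq1$, the argument of $P_{Q}$ has norm at most
$\sqrt{10}+1<5$. The projection can then be dropped, and Lemma \ref{Block}
gives $\Vert\tilde{e}\Vert\geq c_{0}s^{2}$. The same inequality is trivial if
$\Vert\tilde{e}\Vert>1$. Multiplying by $1-t\eta$ proves (ii).

(iii) Let $f=\eta T_{\varnothing}$, where $T_{\varnothing}$ is the mapping of
Lemma \ref{Key} for $Z=\varnothing$. Its values are real vectors. Since $C$ is
the subspace of real vectors, a point $q\in C$ solves (VIP) if and only if the
real part $\eta(q-T_{\varnothing}q)$ of $F(q)-f(q)$ vanishes. This happens
exactly for $q=[0]$.

Suppose that $x$ solves (IE) with $e=0$ and $t>0$, and let $z=Tx$ be its real
part. Then
\[
x=t\eta T_{\varnothing}x+(1-t\eta+itb)z.
\]
Taking real parts gives $z=T_{\varnothing}x$, and therefore
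$x=(1+itb)T_{\varnothing}x$. Since $|1+itb|>1$, this contradicts Lemma
\ref{Key}.
\end{proof}

\begin{remark}
\upshape May and BinAli treat the limit case by replacing $F$ with
$F+\varepsilon I$. Lemma \ref{Key} shows how large $\varepsilon>0$ must be for
the implicit algorithm. For $t(\eta+\varepsilon)\leq1$, the regularized
mapping $S_{t}$ has Lipschitz constant at most
$t\eta+|1-t\eta-t\varepsilon+itb|$. It is thus a contraction when
\[
t\,(b^{2}+2\eta\varepsilon+\varepsilon^{2})<2\varepsilon.
\]
Under the opposite strict inequality, the unperturbed regularized equation for
$Q=\Kk$, $T=T_{\varnothing}$, $f=\eta I$ and $F=(\eta-ib)I$ reads
$x=\lambda T_{\varnothing}x$ with $|\lambda|>1$, and has no solution. In
particular, the implicit counterpart of the diagonal scheme proposed at the
end of \cite{MB} is in general undefined when $\varepsilon\leq b^{2}t/2$.
\end{remark}

\begin{remark}
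\upshape We do not know the best constant in Theorem \ref{The3}(i). Nor do we
know whether, in the limit case, the unperturbed equation can be unsolvable
for all small $t$ when $Q$ is bounded, $T$ is a metric projection, and both
$f$ and $F$ are linear.
\end{remark}

\end{document}
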